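# Computing Equilibria beyond the Minty Condition via Player-Wise Growth: Two Players Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth $N$-player games with expectation-valued and possibly nonconvex objectives. Most global guarantees for such games rely on Minty-type conditions, under which the players' gradients, taken together, make an acute angle with the displacement from equilibrium. We determine when a quasi-Nash equilibrium can be computed efficiently if this is required of only *some* player at each strategy profile, in a quantitative form that we call player-wise quadratic growth. First, for two players, a single-step stochastic gradient-response scheme converges linearly, with polynomial and dimension-free complexity. Second, as our main result, we prove that for three players no algorithm is efficient: $2^{p/2}$ queries do not suffice for convex games whose dimension and conditioning are polynomial in $p$. Third, if the property survives restriction of the strategy sets and the Jacobian is Lipschitz, polynomial and dimension-free complexity returns for every $N$, with an optimal leading term in the sample complexity. This last class contains the smooth games with the uniform block P-property. In all three settings, the quasi-Nash equilibrium is a Nash equilibrium.

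## 1. Introduction

Computing a Nash equilibrium (NE) of a general smooth game is intractable. Every efficient scheme therefore rests on a structural assumption, and much recent work aims to weaken these assumptions. We consider an $N$-player game in which player $i\in[N]$ solves
$$\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E[\tilde f_i(x_i,x_{-i},\boldsymbol\xi)],$$
where $X_i\subseteq\mathbb R^{n_i}$ is convex and $f_i$ may be nonconvex in $x_i$. Let $X\triangleq\prod_iX_i\subseteq\mathbb R^n$, $F_i\triangleq\nabla_{x_i}f_i$ and $F\triangleq(F_i)_{i=1}^N$. A quasi-Nash equilibrium (QNE) [18] is a solution $x^*$ of the variational inequality $\mathrm{VI}(X,F)$.

The number $F_i(x)^\top(x_i-x_i^*)$ is positive when a short gradient step brings player $i$ closer to $x_i^*$. The Minty condition asks that the *sum* of these numbers be nonnegative, and so makes no use of the division into players. A natural alternative for games asks that *at least one* of them be positive at each $x\neq x^*$. The player in question may depend on $x$.

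**Related work.** Xiao and Shanbhag [22] asked whether gradient-response (GR) schemes admit last-iterate guarantees beyond Minty-type conditions. They obtained such guarantees under acute angle, quadratic growth and quasi sharpness properties, each of which still implies the Minty condition. They also gave a scheme, with dimension-dependent cost, for finding stationary points of a gap function.

The Minty condition permits polynomial-time computation [2]. Guarantees outside it cover weak Minty problems [1, 11], a Minty condition for one fixed player [12], Polyak–Łojasiewicz conditions [8, 24], and affine problems on a ball [3]. Exponential query lower bounds are known for unstructured problems [4, 5, 14], but these results make no promise about angles.

Player-wise conditions are classical. In evolutionary game theory, they distinguish the $N$-species stability notion of [9] from the aggregate notion of [20]. In VI theory, their two-point form is the uniform block P-property, a standard sufficient condition for uniqueness of equilibria [13, 19]. Descent methods for P-functions, such as [16], use the Jacobian of $F$, whose estimation takes $n$ gradient evaluations. This leaves the following questions.

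> **Questions.** (i) Does player-wise growth suffice for a GR scheme to converge linearly? (ii) If not, does it suffice for some other efficient algorithm? (iii) Is there a player-wise condition that gives polynomial, dimension-free complexity for any number of players?

We show that the answer to (i) is yes for two players, that the answer to (ii) is no for three players, and that the answer to (iii) is yes. Table 1 summarizes the results. For aggregate conditions, growth relative to the equilibrium is already enough for efficiency. For player-wise conditions, the one-point and two-point versions are exponentially far apart.

| condition | players | scheme | complexity |
|---|---|---|---|
| **Recent work** | | | |
| QG or SP | any | GR [22] | polynomial, dimension-free |
| Minty | any | ellipsoid [2] | polynomial |
| none | 2 | any [5] | exponential |
| **This work** | | | |
| PQG | 2 | GR | polynomial, dimension-free (Theorem 3.2) |
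| PQG | $\ge3$ | any | exponential (Theorem 4.1) |
| HQG, Lipschitz Jacobian | any | subspace Newton | polynomial, dimension-free (Theorem 5.5) |

*Table 1. The conditions are defined in subsection 2.2. As in [5], "exponential" means $2^{\Omega(n^c)}$ for some $c>0$.*

**Outline.** Section 2 introduces the properties. Section 3 treats two players, and Section 4 proves the lower bound. Section 5 treats the hereditary property. Section 6 gives examples, and Section 7 concludes.

**Notation.** We write $\Pi_X$ for the Euclidean projection, $\mathcal N_X$ for the normal cone, $\mathbb B$ for the unit ball and $\mathbf JF$ for the Jacobian. We set $t_+\triangleq\max\{t,0\}$, $\mathrm{clip}(t)\triangleq\min\{t_+,1\}$ and $X^\eta\triangleq\prod_i(X_i+\eta\mathbb B)$. For block vectors $u$ and $d$, let
$$\langle u,d\rangle_+\triangleq\sum_{i=1}^N(u_i^\top d_i)_+ .$$
This quantity is subadditive in $u$, and $u^\top d\le\langle u,d\rangle_+\le\|u\|\|d\|$.

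## 2. Preliminaries

The following assumption is in force in all sections.

*Assumption A.* (A1) Each $X_i$ is nonempty, convex and compact, and $X$ has diameter at most $D$. (A2) Each $f_i$ is C$^1$ in $x_i$. On $X$, the map $F$ is $L$-Lipschitz and $\|F\|\le M$. (A3) At any $x\in X$ we can draw independent unbiased samples of $F(x)$ with mean squared error at most $\sigma^2$. $\square$

### 2.1. QNE and VIs

Since $X$ is a product, $y\in X$ is a QNE if and only if $F_i(y)^\top(x_i-y_i)\ge0$ for all $i$ and all $x_i\in X_i$. Equivalently, $0\in F(y)+\mathcal N_X(y)$. A *restricted game* confines each player to a nonempty compact convex set. Every such game has a QNE [13, Corollary 2.2.5].

### 2.2. Two properties

**Definition 2.1.** Let $\alpha>0$.

(i) The game has *player-wise quadratic growth* if some $x^*\in X$ satisfies
$$\langle F(x),x-x^*\rangle_+\ge\alpha\|x-x^*\|^2,\quad\forall x\in X.\tag{PQG}$$

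(ii) It has *hereditary quadratic growth* on a product set $Z$ if, for all $x,y\in Z$,
$$\big[F_i(y)^\top(x_i-y_i)\ge0\ \ \forall i\big]\implies\langle F(x),x-y\rangle_+\ge\alpha\|x-y\|^2.\tag{HQG}$$

Thus HQG says that every restricted game inside $Z$ satisfies PQG at each of its QNE. Replacing $\langle\cdot,\cdot\rangle_+$ by the inner product in PQG gives the quadratic growth (QG) property of [22] with a unique solution. Hence that property implies PQG.

HQG follows from strong pseudomonotonicity (SP), which requires $F(x)^\top(x-y)\ge\alpha\|x-y\|^2$ whenever $F(y)^\top(x-y)\ge0$. It also follows from the uniform block P-property,
$$\max_i\,(F_i(x)-F_i(y))^\top(x_i-y_i)\ge\alpha\|x-y\|^2.$$
Both PQG and HQG survive, with a different $\alpha$, when each $F_i$ is multiplied by its own positive function bounded away from zero. We take $L\ge\alpha$ and set $\kappa\triangleq L/\alpha$.

**Lemma 2.2.** Under PQG, $x^*$ is the unique QNE and is an NE. Moreover, for all $x\in X$ and $v\in\mathcal N_X(x)$,
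$$f_i(x_i,x^*_{-i})-f_i(x^*)\ge\tfrac\alpha2\|x_i-x_i^*\|^2,\qquad\alpha\|x-x^*\|\le\|F(x)+v\|.\tag{2.1}$$

*Proof.* Let $e=x-x^*$. For $t\in(0,1]$, PQG gives $F_i(x_i^*+te_i,x^*_{-i})^\top e_i\ge\alpha t\|e_i\|^2$. Integrating yields the first inequality, so $x^*$ is an NE and hence a QNE. Since $v_i^\top e_i\ge0$ for each $i$, we have $\alpha\|e\|^2\le\langle F(x)+v,e\rangle_+$. This yields the second inequality, and with it uniqueness. $\square$

## 3. A synchronous gradient-response scheme for two players

We use the synchronous scheme of [22] with unequal stepsizes and growing batches. A fast player who descends her own objective becomes nearly stationary. She then cannot be the player promised by PQG, so her rival must be. The Lyapunov function below is in the spirit of two-timescale min-max analyses such as [24].

> **Algorithm 1 (two-player stochastic GR).** Set $\gamma_1=\frac1{4L}$, $\gamma_2=\frac1{6400\kappa^3L}$ and $\lambda=\frac1{20000\kappa^4}$. Choose $x^0\in X$.
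>
> **Strategy update.** Let $\hat F^k$ be the average of $\lceil(1+\lambda/2)^k\rceil$ samples of $F(x^k)$; one sample suffices if $\sigma=0$. Set $x_i^{k+1}=\Pi_{X_i}[x_i^k-\gamma_i\hat F_i^k]$ for $i=1,2$.

Define
$$\Phi(x)\triangleq f_1(x_1,x_2)-f_1(x_1^*,x_2)+F_2(x^*)^\top(x_2-x_2^*),\qquad V(x)\triangleq\Phi(x)+8\kappa L\|x_2-x_2^*\|^2.$$

**Lemma 3.1 (GR recursion).** Let $N=2$ and suppose PQG holds. Then $\frac\alpha4\|x-x^*\|^2\le V(x)\le MD+9\kappa LD^2$ on $X$, and
$$(1+\lambda)V(x^{k+1})\le V(x^k)+\|\hat F^k-F(x^k)\|^2/L.$$

*Proof.* For $x=x^*+e\in X$, we have
$$f_1(x_1,x_2)-f_1(x_1^*,x_2)=\int_0^1F_1(x_1^*+te_1,x_2)^\top e_1\,dt,$$
which is $L\|e_1\|$-Lipschitz in $x_2$. Together with (2.1) and $F_2(x^*)^\top e_2\ge0$, this gives
$$\tfrac\alpha2\|e_1\|^2-L\|e_1\|\|e_2\|\le\Phi(x)\le F(x^*)^\top e+L\|e\|^2.\tag{3.1}$$
Both bounds on $V$ follow.

Now write $x=x^k$, $x^+=x^{k+1}$, $d=x^+-x$, $e=x^+-x^*$ and $w=\hat F^k-F(x)$. Set $g_i=F_i(x^+)^\top e_i$ and $\rho=5L\|d\|+\|w\|$. The projection satisfies
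$$(F_i(x)+w_i+d_i/\gamma_i)^\top(x_i^+-u)\le0,\quad\forall u\in X_i.\tag{3.2}$$
Taking $u=x_i^*$ gives
$$g_1\le\rho\|e\|,\qquad g_2\le\rho\|e\|+\tfrac1{2\gamma_2}\big(\|x_2-x_2^*\|^2-\|e_2\|^2\big).\tag{3.3}$$
We claim that
$$G\triangleq g_2+6\kappa^2\rho^2/L\ \ge\ \tfrac\alpha2\|e\|^2.\tag{3.4}$$
If $\rho\le\alpha\|e\|/2$, then $g_1\le\frac\alpha2\|e\|^2$, and PQG forces $g_2\ge\frac\alpha2\|e\|^2$. Otherwise $6\kappa^2\rho^2/L\ge\frac32L\|e\|^2$, while $g_2\ge-L\|e\|^2$ because $x^*$ is a QNE. This proves (3.4).

Changing first $x_1$ and then $x_2$, we obtain
$$\Phi(x^+)-\Phi(x)\le F(x)^\top d+\tfrac32L\|d\|^2+2L\|e\|\|d_2\|.$$
Taking $u=x_i$ in (3.2) gives $F(x)^\top d\le\|w\|\|d\|-\sum_i\|d_i\|^2/\gamma_i$. Also,
$$2L\|e\|\|d_2\|\le\frac{\|d_2\|^2}{2\gamma_2}+2\gamma_2L^2\|e\|^2,\qquad\rho^2\le50L^2\|d\|^2+2\|w\|^2.$$
Hence
$$\Phi(x^+)-\Phi(x)\le-2L\|d\|^2+\frac{\|w\|^2}{2L}+2\gamma_2L^2\|e\|^2\le-\frac{\rho^2}{25L}+\frac{\|w\|^2}L+\frac{G}{1600\kappa^2}.$$
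By (3.3), (3.4) and $\rho\|e\|\le\frac\alpha8\|e\|^2+\frac{2\rho^2}\alpha$,
$$8\kappa L\big(\|e_2\|^2-\|x_2-x_2^*\|^2\big)\le\frac{\rho\|e\|-g_2}{400\kappa^2}\le\frac{\rho^2}{50L}-\frac{3G}{1600\kappa^2}.$$
Adding the last two displays gives
$$V(x^+)\le V(x)-\frac{\rho^2}{50L}-\frac G{800\kappa^2}+\frac{\|w\|^2}L.$$
Finally, (3.1), (3.3) and (3.4) yield
$$V(x^+)\le g_1+g_2+10\kappa L\|e\|^2\le\frac{\rho^2}{4L}+23\kappa^2G.$$
The two subtracted terms therefore sum to at least $\lambda V(x^+)$. $\square$

**Theorem 3.2 (GR under PQG).** Let $N=2$ and suppose PQG holds. Set $C_1\triangleq MD+9\kappa LD^2+3\sigma^2/(\lambda L)$. Then $x^k\to x^*$ almost surely, and
$$\mathbb E\|x^k-x^*\|^2\le\frac{4C_1}\alpha(1+\lambda/2)^{-k}.$$
Mean squared error $\epsilon^2$ is reached after $\mathcal O(\kappa^4\log(2+\frac{C_1}{\alpha\epsilon^2}))$ iterations and $\mathcal O(\kappa^4(1+\frac{C_1}{\alpha\epsilon^2}))$ samples.

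*Proof.* The sampling error at step $k$ has second moment at most $\sigma^2(1+\lambda/2)^{-k}$. Since $(C_1+\sigma^2/L)(1+\lambda/2)\le C_1(1+\lambda)$, Lemma 3.1 and induction give $\mathbb E V(x^k)\le C_1(1+\lambda/2)^{-k}$. This bound is summable, which gives almost sure convergence. Summing the batch sizes gives the sample count. $\square$

## 4. An exponential lower bound for three players

In this section $\sigma=0$, and the oracle is much stronger than a gradient oracle. An *$r$-local query* at $x\in\mathbb R^n$ returns the restrictions of all the objectives to $x+r\mathbb B$. It therefore reveals their values and any derivatives that exist at $x$.

**Theorem 4.1 (Intractability under PQG).** There is an absolute constant $C$ such that, for every sufficiently large integer $p$, there are a product $X$ of three Euclidean balls and a distribution over three-player games on $X$ with the following properties.

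(i) Every game satisfies PQG, each $f_i$ is convex in $x_i$, and $F(x)=x-x^*$ near $x^*$. Assumption (A2) holds on $X^1$, where $\mathbf JF$ exists and is $L_J$-Lipschitz. The parameters $n,D,L,M,L_J,1/\alpha$ are all at most $p^C$.

(ii) Any randomized algorithm that makes at most $2^{p/2}$ queries, each $p^{-C}$-local, returns a point within distance $1$ of $x^*$ with probability at most $2^{-p/3}$.

By (2.1), the same bound applies to finding $x$ with $\mathrm{dist}(0,F(x)+\mathcal N_X(x))\le p^{-C}$. It extends to each fixed $N>3$ by adding players who minimize $x_i^2/2$ on $[-1,1]$.

In the construction, the equilibrium encodes hidden Gaussian vectors. Each player's strategy determines a position on a hidden chain of exponential length, and points to a direction just beyond that position. The two rivals of the player who is furthest along bet on opposite signs of a hidden vector in that direction. One of them wins, and her gradient makes an acute angle. The bets themselves reveal nothing about the hidden vectors.

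The use of random directions to hide a chain follows [7, 21], and the use of an exponentially long hidden path goes back to [14]. The additional task here is to enforce PQG at every point.

We set $T=2^p$, $\nu=p^{10}$ and $R=12p^3$. All implied constants are absolute.

### 4.1. A polynomial bet

Define the symmetric polynomial
$$P(s,t)\triangleq\big(s+t-(s-t)^2-\tfrac14\big)(s+t)^2(s+t+2)^2.$$
Let $\mathbf s,\mathbf t$ be independent standard Gaussians, and let $\bar P(s)\triangleq\mathbb E P(s,\mathbf t)$.

**Lemma 4.2.** We have $\mathbb EP(\mathbf s,\mathbf t)=3$, although $P(s,t)\le0$ whenever $\min\{s,t\}\le0$. Moreover, $\bar P(s)\le0$ for $s\le0$, and $C_0\triangleq\sup\bar P$ is finite and positive.

*Proof.* The variables $a=\mathbf s+\mathbf t$ and $\mathbf s-\mathbf t$ are independent, each with variance $2$. We have $\mathbb E[a^2(a+2)^2]=20$ and $\mathbb E[a^3(a+2)^2]=48$. Hence $\mathbb EP=48-\frac94\cdot20=3$.

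If $t\le0$, then $s+t\le s-t\le(s-t)^2+\frac14$. With symmetry, this gives both sign claims. Finally, $\bar P$ has mean $3$, degree six and leading coefficient $-1$. $\square$

We use two standard facts about Gaussian polynomials [15, Chapters 3 and 5]. Let $h_a$ denote the orthonormal Hermite polynomials.

- For $\zeta\in\mathbb R^\nu$ there is a symmetric tensor $H_a(\zeta)$ of order $a$, polynomial of degree $a$ in $\zeta$, such that $\langle H_a(\zeta),v^{\otimes a}\rangle=h_a(v^\top\zeta)$ for unit $v$. For standard Gaussian $\zeta$, the operator $\mathbb E[H_aH_b^\top]$ vanishes if $a\ne b$. If $a=b$, it is the orthogonal projector onto symmetric tensors.
- If $W$ is a polynomial of degree at most six in Gaussian variables, then $\|W\|_{L^q}\le(q-1)^3\|W\|_{L^2}$ for $q\ge2$.

Each player's strategy lies in the space
$$\mathbb V\triangleq\bigoplus_{a,b\ge0,\ 1\le a+b\le6}(\mathbb R^\nu)^{\otimes(a+b)},\qquad n_0\triangleq\dim\mathbb V\le27\nu^6.$$
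Let $Y(\zeta,\zeta')\triangleq(H_a(\zeta)\otimes H_b(\zeta'))_{a,b}\in\mathbb V$. For independent standard Gaussian $\zeta,\zeta'$ and fixed $y\in\mathbb V$, the first fact gives $\mathbb E(y^\top Y)^2\le\|y\|^2$. Using the second fact and Markov's inequality, we obtain
$$\mathbb E\|Y\|^2\le n_0,\qquad\mathbb P\big[y^\top Y>2p^3\|y\|\big]\le2^{-p}.\tag{4.1}$$

Expand $P(s,t)=\sum_{a+b\le6}P_{ab}h_a(s)h_b(t)$, so that $P_{00}=3$. Set
$$\beta\triangleq\Big(2\sum_{a,b}|P_{ab}|\Big)^{-1},\qquad\theta\triangleq\frac\beta{12p}.$$

For $y=(y_{ab})\in\mathbb V$ and $v\in\mathbb R^\nu$, contract the first index of each $y_{ab}$ with $v$, and separately contract the last index with $v$. Let $|y|_v^2$ be the sum of the squared norms of all these contractions. Then $|y|_v$ is a seminorm in each of $y$ and $v$. Moreover, $|y|_v^2=v^\top B(y)v$ for a matrix $B(y)\succeq0$ of trace $2\|y\|^2$.

### 4.2. A pointer along a hidden chain

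Let $z_1,\dots,z_T\in\mathbb R^\nu$ be unit vectors with
$$|z_j^\top z_k|\le\frac1{16p^2},\quad\forall j\ne k.\tag{4.2}$$
For $y\in\mathbb V$, let $\bar y\triangleq\Pi_{3R\mathbb B}[y]$. Set $c_0(y)\triangleq1$ and
$$c_j(y)\triangleq\mathrm{clip}\Big(\max_{k\ge j}\frac{|\bar y|_{z_k}}\theta-2\Big)\quad(j\in[T]),\qquad J(y)\triangleq\max\{j\ge0:c_j(y)=1\}.$$
We call $J(y)$ the position of $y$. The $c_j$ are nonincreasing in $j$. Hence $\pi_j\triangleq c_{j-1}-c_j$ for $j<T$ and $\pi_T\triangleq c_{T-1}$ define a probability distribution $\pi$ on $[T]$.

We need a pointer that is Lipschitz in $y$ and involves only a few of the $z_j$. Let $\tau=1/(4p)$, and give each dyadic interval $I\subseteq[T]$ a weight $w_I$ and a label $j(I)$:

- If $I=\{j\}$, set $w_I=(\pi_j-\tau)_+$ and $j(I)=j$.
- If $I$ has left half $I'$ and right half $I''$, set $w_I=(\min\{\pi(I'),\pi(I'')\}-\tau)_+$ and $j(I)=\max I'$.

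Let $v(y)$ be the unit vector in the direction of $\sum_Iw_Iz_{j(I)}$.

**Lemma 4.3 (Pointer).**

(i) The map $v$ is well defined and $\mathcal O(p^5)$-Lipschitz on $\mathbb V$.

(ii) If $J(y')\le J(y)<T$, then $|\bar y'|_{v(y)}\le\beta$.

(iii) Define $v^{(k)}$ like $v$, but with $|\bar y|_{z_j}$ replaced by $0$ for $j\ge k$. Then $v^{(k)}$ depends only on $z_1,\dots,z_k$. It agrees with $v$ wherever $|\bar y|_{z_j}\le2\theta$ for all $j\ge k$.

*Proof.* (i) A positive weight requires $\pi(I)>\tau$. There are $p+1$ dyadic levels, so at most $8p^2$ weights are positive.

Starting from $[T]$, pass repeatedly to the heavier half. Either some discarded half has mass at least $2\tau$, or the final singleton has mass at least $1-2p\tau=\frac12$. In both cases some weight is at least $\tau$.

Let $W=\sum_Iw_I\ge\tau$. By (4.2) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_Iw_Iz_{j(I)}\Big\|^2\ge\sum_Iw_I^2-\frac{W^2}{16p^2}\ge\frac{W^2}{16p^2}.\tag{4.3}$$
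The mass of an interval is one $c_j$ or a difference of two, so each $w_I$ is $\mathcal O(p)$-Lipschitz. When two points are compared, at most $16p^2$ weights contribute. The sum is therefore $\mathcal O(p^3)$-Lipschitz, and its norm is at least $1/(16p^2)$. This proves (i).

(ii) If $w_I>0$, then $j(I)$ lies between the smallest and largest points of the support of $\pi$. Since $\pi_j=0$ for $j\le J(y)$, each such label exceeds $J(y)\ge J(y')$. Thus $|\bar y'|_{z_{j(I)}}<3\theta$. By (4.3), the nonnegative coefficients of these vectors in $v(y)$ sum to at most $4p$. Hence $|\bar y'|_{v(y)}\le12p\theta=\beta$.

(iii) After the replacement, $c_j=0$ for $j\ge k$, so all labels with positive weight are at most $k$. Values $|\bar y|_{z_j}\le2\theta$ have no effect on any $c_l$. $\square$

### 4.3. The game

Player indices are taken modulo $3$, and $X_i\triangleq2n_0\mathbb B\subseteq\mathbb V$. Given $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^\nu$, set $x_i^*\triangleq Y(\zeta_{i+1},\zeta_{i-1})$. Suppose that
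$$4R\le\|x_i^*\|\le n_0,\quad i=1,2,3.\tag{4.4}$$
For player $i$, let
$$m_{ab}=\big\langle v(x_{i+1})^{\otimes a}\otimes(-v(x_{i-1}))^{\otimes b},\,(x_i)_{ab}\big\rangle,$$
and define
$$u=3+\sum_{a+b\ge1}P_{ab}m_{ab},\qquad u'=3+\sum_{a\ge1}P_{a0}m_{a0},\qquad u''=3+\sum_{b\ge1}P_{0b}m_{0b}.$$
These three functions are affine in $x_i$. At $x_i=x_i^*$ they equal $P(s,t)$, $\bar P(s)$ and $\bar P(t)$, respectively, where
$$s=v(x_{i+1})^\top\zeta_{i+1},\qquad t=-v(x_{i-1})^\top\zeta_{i-1}.\tag{4.5}$$

The default objective of player $i$, which does not involve the $\zeta_j$, is
$$\phi_i(x)\triangleq\tfrac{C_0}2u_+^2+\tfrac12(u'-2)_+^2+\tfrac12(u''-2)_+^2+\tfrac{n_0^3}2(\|x_i\|-2R)_+^2.$$
She switches to an informative objective when a rival reaches the end of the chain or correlates with that rival's own equilibrium strategy. To this end, define
$$\chi_j\triangleq\max\Big\{c_T(x_j),\ \mathrm{clip}\Big(\frac{\bar x_j^\top x_j^*}{R^2}-1\Big)\Big\},\qquad\omega_i\triangleq\max_{j\ne i}\chi_j,$$
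$$f_i^\circ(x)\triangleq(1-\omega_i)\phi_i(x)+\tfrac{\omega_i}2\|x_i-x_i^*\|^2.$$
Since $\omega_i$ depends only on $x_{-i}$, the function $f_i^\circ$ is convex and C$^1$ in $x_i$. Let $F^\circ$ be the gradient map of this game.

**Lemma 4.4 (Some player makes an acute angle).** Suppose (4.2) and (4.4) hold. Then $F^\circ(x)=x-x^*$ whenever $\|x-x^*\|\le1$, and
$$\langle F^\circ(x),x-x^*\rangle_+\ge\min\{1,\|x-x^*\|^2\},\quad\forall x\in X.$$

*Proof.* Let $e=x-x^*$. If $\|e_i\|\le1$, then $\|x_i\|\ge3R$ and $\bar x_i^\top x_i^*\ge3R(\|x_i\|-1)$. Therefore
$$\|e_i\|\le1\implies\bar x_i^\top x_i^*\ge2R^2\implies\chi_i=1.\tag{4.6}$$
This proves the first claim. For the second, we distinguish two cases.

*Case I: $\chi_l=1$ for some $l$.* Both players $i\neq l$ then have $F_i^\circ(x)=e_i$. If one of them has $\|e_i\|>1$, we are done. Otherwise (4.6) gives $\omega_l=1$, and so $F^\circ(x)=e$.

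*Case II: every $\chi_i<1$.* By (4.6), every $\|e_i\|>1$. The number $F_i^\circ(x)^\top e_i$ is a convex combination of $\|e_i\|^2$ and $\Gamma_i\triangleq\nabla_{x_i}\phi_i(x)^\top e_i$. It thus suffices to find $i$ with $\Gamma_i\ge1$. We have
$$\begin{aligned}\Gamma_i={}&C_0u_+\big(u-P(s,t)\big)+(u'-2)_+\big(u'-\bar P(s)\big)+(u''-2)_+\big(u''-\bar P(t)\big)\\&+n_0^3(\|x_i\|-2R)_+\Big(\|x_i\|-\frac{x_i^\top x_i^*}{\|x_i\|}\Big),\end{aligned}\tag{4.7}$$
where the last term is zero for $\|x_i\|\le2R$.

If $\|x_i\|>2R$, then $\chi_i<1$ gives $x_i^\top x_i^*/\|x_i\|=\bar x_i^\top x_i^*/\|\bar x_i\|<R$. So the last term is always nonnegative, and it is at least $n_0^3$ if $\|x_i\|>3R$. The other three terms are $\mathcal O(n_0^2)$ on $X$. Hence $\Gamma_i\ge1$ whenever $\|x_i\|>3R$, and we may assume that $x_i=\bar x_i$ for all $i$.

Let $l$ maximize $J(x_l)$. Since $\chi_l<1$, we have $J(x_l)<T$. Suppose first that $v(x_l)^\top\zeta_l\ge0$, and take $i=l+1$. Then $t\le0$ in (4.5), so $P(s,t)\le0$ and $\bar P(t)\le0$.

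By Lemma 4.3(ii), $|m_{ab}|\le|x_i|_{v(x_l)}\le\beta$ whenever $b\ge1$. Consequently
$$|u-u'|\le\tfrac12,\qquad|u''-3|\le\tfrac12.$$
Substituting into (4.7) and using $\bar P(s)\le C_0$, we get
$$\Gamma_i\ge C_0u_+^2-C_0(u'-2)_++\tfrac54.$$
If $u'>2$, then $u\ge u'-\frac12>1$, so $u_+^2\ge u'-2$. Thus $\Gamma_i\ge\frac54$ for every value of $u'$.

If instead $v(x_l)^\top\zeta_l<0$, take $i=l-1$. Then $s\le0$, and $|m_{ab}|\le\beta$ whenever $a\ge1$. The same argument applies with $u'$ and $u''$ exchanged. $\square$

### 4.4. Proof of Theorem 4.1

*The distribution.* Draw all $z_j$ and $\zeta_i$ independently, with $z_j$ uniform on the unit sphere and $\zeta_i$ standard Gaussian. A uniform unit vector $z$ satisfies $\mathbb E(a^\top z)^{2q}\le(2q/\nu)^q$ for unit $a$ and integer $q\ge1$. Take $q=3p$. Diagonalization, Minkowski's inequality and Markov's inequality give, for any fixed $B\succeq0$,
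$$\mathbb P\big[z^\top Bz>12p\,\mathrm{tr}(B)/\nu\big]\le2^{-3p}.\tag{4.8}$$
A union bound over pairs shows that (4.2) fails with probability at most $2^{-p}$. Condition (4.4) holds with probability tending to one, by (4.1) and $\|x_i^*\|\ge\|\zeta_{i+1}\|$. We condition on the event $\mathcal E$ that both hold. For large $p$, $\mathbb P[\mathcal E]\ge\frac12$.

*Proof of (i).* By Lemma 4.3(i), there is $L=p^{\mathcal O(1)}$ that bounds both the norm and the Lipschitz constant of $F^\circ$ on $\prod_i3n_0\mathbb B$. Set
$$r\triangleq\min\Big\{\frac\theta4,\frac1{n_0},\frac1{8LD}\Big\},\qquad f_i(x)\triangleq\mathbb Ef_i^\circ(x+r\mathbf b),$$
where $\mathbf b$ is uniform on the unit ball of $\mathbb R^n$. Averaging preserves convexity in $x_i$, and $F(x)=\mathbb EF^\circ(x+r\mathbf b)$.

The uniform laws on $x+r\mathbb B$ and $x'+r\mathbb B$ are within total variation distance $n\|x-x'\|/r$. Hence $\mathbf JF$, the average of the almost everywhere defined $\mathbf JF^\circ$, is $(2nL/r)$-Lipschitz on $X^1$.

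If $\|x-x^*\|\le\frac12$, Lemma 4.4 gives $F(x)=x-x^*$. At all other points of $X$ it gives $\langle F(x),x-x^*\rangle_+\ge\frac14-LrD\ge\frac18$. Thus PQG holds with $\alpha=1/(8D^2)$. Choose $C$ so that $p^C$ bounds $1/r$ and all the parameters.

*Proof of (ii).* Fix the algorithm's random choices, allow it $r$-local queries, and count its output as one more query. We work first with the unconditioned distribution.

Consider a simulated run in which the $k$th query is answered as if every $\omega_i$ were zero and $v$ were $v^{(k)}$. If $z_1,\dots,z_k$ violate (4.2), a fixed answer is given instead. By Lemma 4.3(iii), the $k$th simulated query $x^k$ depends only on $z_1,\dots,z_{k-1}$. It is therefore independent of $z_k,\dots,z_T$ and of $x^*$.

We have $\mathrm{tr}\,B(\bar x_i^k)\le18R^2$. For large $p$, $12p\cdot18R^2/\nu=\mathcal O(p^{-3})\le\theta^2$. Also, $2p^3\cdot3R=R^2/2$. By (4.8) and (4.1), the inequalities
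$$|\bar x_i^k|_{z_j}\le\theta\quad(j\ge k),\qquad(\bar x_i^k)^\top x_i^*\le R^2/2\tag{4.9}$$
hold for all $i$ and $k$, except with probability at most $3(2^{p/2}+1)(2^{-2p}+2^{-p})$.

Suppose that $\mathcal E$ and (4.9) hold. Throughout $x^k+2r\mathbb B$, the two left-hand sides in (4.9) are then at most $2\theta$ and $R^2$. On that ball, every $\chi_i$ vanishes and $v=v^{(k)}$. Each simulated answer is therefore the true answer, and the simulated and true runs coincide.

By (4.6) and (4.9), the output is then at distance greater than $1$ from $x^*$. Conditioning on $\mathcal E$ at most doubles the exceptional probability, which remains below $2^{-p/3}$ for large $p$. $\square$

**Remark 4.5.** In these games $\mathbf JF(x^*)=I$, so the strict copositivity condition of [22] holds at the solution. The global error bound (2.1) also holds. Neither property removes the obstruction. $\square$

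## 5. A stochastic subspace Newton scheme

We now show that heredity restores tractability for every $N$. The games of Theorem 4.1 satisfy the following assumption, except that they have PQG in place of HQG.

*Assumption B.* For some $\eta>0$, conditions (A2), (A3) and HQG hold on $X^\eta$, and $\mathbf JF$ is $L_J$-Lipschitz there. $\square$

We may take $L,L_J,M,D\ge1$ and, after a translation, $0\in X$. Let $\Lambda\ge2$ bound $N,L,L_J,M,D,\sigma,1/\alpha$ and $1/\eta$. The dimension $n$ is not on this list.

### 5.1. A modified Jacobian and a subspace procedure

Let $\mathcal P(\mu,\ell)$ be the set of matrices $A$ with $\|A\|\le\ell$ and $\langle Ad,d\rangle_+\ge\mu\|d\|^2$ for all $d$. Let $Z$ be a product of closed convex sets. Normal cones are monotone in each block, so any such $A$ satisfies
$$\mu\|y-y'\|\le\|(Ay+u)-(Ay'+u')\|,\quad\forall u\in\mathcal N_Z(y),\ u'\in\mathcal N_Z(y').\tag{5.1}$$

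Define
$$\mu=\frac\alpha8,\quad s=\min\Big\{\eta,\frac\alpha{8L_J}\Big\},\quad\tau=\frac{\alpha s}{16},\quad K=\frac{2NL}{\tau^2},\quad\ell=2L+KM^2,$$
$$A(x)\triangleq\mathbf JF(x)+K\,\mathrm{diag}\big(F_i(x)F_i(x)^\top\big)_{i=1}^N.$$
The next lemma is a player-wise, quantitative relative of the first-order criteria for pseudomonotonicity in [10].

**Lemma 5.1.** Under Assumption B, $A(x)\in\mathcal P(\mu,\ell-L)$ for all $x\in X$.

*Proof.* The norm bound is immediate. Let $\|d\|=1$ and $a_i=F_i(x)^\top d_i$. If $\sum_i|a_i|>\tau$, then $d^\top A(x)d\ge-L+K\tau^2/N\ge\mu$.

Otherwise, restrict player $i$ to the segment $x_i+[-s,s]d_i$, and let $y=(x_i+t_id_i)_i$ be a QNE of this game. Applying HQG to $(x,y)$ gives $\alpha\|x-y\|^2\le s\tau$, so $\|x-y\|\le s/4$. Applying it to $(x+sd,y)$ and using $0\le s-t_i\le2s$ gives
$$\tfrac9{16}\alpha s^2\le2s\langle F(x+sd),d\rangle_+\le2s\big(\tau+s\langle\mathbf JF(x)d,d\rangle_++\tfrac12L_Js^2\big).$$
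Hence $\langle A(x)d,d\rangle_+\ge\langle\mathbf JF(x)d,d\rangle_+\ge5\alpha/32\ge\mu$. $\square$

The next two lemmas hold for arbitrary $0<\mu\le\ell$, with $\bar\kappa\triangleq\ell/\mu$. In both, $Z\ni0$ is a product of compact convex sets and has diameter at most $D$. An *$\epsilon$-solution* for $(b,A)$ is a pair $y\in Z$, $u\in\mathcal N_Z(y)$ with $\|b+Ay+u\|\le\epsilon$. The proof of the first lemma is in the appendix.

**Lemma 5.2.** If $A\in\mathcal P(\mu,\ell)$ is known explicitly, an $\epsilon$-solution can be found with $\mathcal O(\bar\kappa^2\log(2+\ell D/\epsilon))$ projections onto $Z$ and products with $A$ and $A^\top$.

A finite difference of $F$ provides a product with the Jacobian, but not with its transpose. We avoid the transpose by letting each player grow her own subspace. The procedure is related to simplicial decomposition [17] and to Jacobian-free Krylov methods [6].

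> **Algorithm 2 (subspace procedure).** Start with $V_i=\{0\}$ for all $i$. In each round, let $P$ be the orthogonal projector onto $\prod_iV_i$, and let $Q=I-P$.
>
> **Model step.** Use Lemma 5.2 to find an $\epsilon'$-solution $(y,u)$ for $(b,A_V)$, where $A_V\triangleq PAP+\ell Q$.
>
> **Expansion.** Add $y_i$ and $(APy)_i$ to each $V_i$. Extend the orthonormal basis of $\prod_iV_i$, and evaluate $A$ on the at most $2N$ new basis vectors.
>
> **Return** the last pair $(y,u)$.

**Lemma 5.3.** Let $A\in\mathcal P(\mu,\ell)$, and suppose the exact solution $y^*$ for $(b,A)$ has norm at most $R_0$. For a suitable $\epsilon'$ with $1/\epsilon'$ polynomial in $\ell,D,1/\mu,1/\epsilon$, Algorithm 2 returns an $\epsilon$-solution after $\mathcal O(\bar\kappa^2\log(2+\bar\kappa\ell R_0/\epsilon))$ rounds.

*Proof.* Since $P$ is block diagonal, $\langle A_Vd,d\rangle_+$ is at least $\mu\|Pd\|^2$. It is also at least $\ell\|Qd\|^2-\ell\|Pd\|^2$. Hence $A_V\in\mathcal P(\mu/3,\ell)$. The matrix $AP$ is known from earlier rounds, so the model step is valid.

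Let $z^*=Ay^*$ and $E^2=\|Qy^*\|^2+\|Qz^*\|^2/\ell^2$. Use the subscript $+$ for the next round, and set $\Delta=P_+-P$. Then
$$\gamma^2\triangleq E^2-E_+^2=\|\Delta y^*\|^2+\|\Delta z^*\|^2/\ell^2.$$

Let $d=Py-y^*$ and $e=b+A_Vy+u$. Monotonicity of each normal cone gives
$$(y-y^*)_i^\top(A_Vy-z^*)_i\le(y-y^*)_i^\top e_i.$$
The vectors $y-y^*$ and $d$ have the same image under $P$, and so do $A_Vy-z^*$ and $Ad$. Comparing their images under $Q$ yields
$$d_i^\top(Ad)_i\le(y-y^*)_i^\top e_i-\ell\|(Qy)_i\|^2+(Qy)_i^\top(z^*+\ell y^*)_i-(QAPy)_i^\top y_i^*.$$

Both $Qy$ and $QAPy$ lie in the range of $\Delta$. The two middle terms therefore sum to at most $\|(\Delta(z^*+\ell y^*))_i\|^2/(4\ell)$. Also, $\|QAPy\|=\|\Delta(Ad+z^*)\|\le\ell\|d\|+\ell\gamma$. Taking positive parts and summing over $i$, we get
$$\mu\|d\|^2\le\epsilon'D+\tfrac32\ell\gamma^2+\ell\gamma\|d\|,\quad\text{hence}\quad\|d\|^2\le4\bar\kappa^2\gamma^2+2\epsilon'D/\mu.$$

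The expanded space contains $Py$ and $APy$, so $E_+^2\le2\|d\|^2$. It follows that after $k$ rounds,
$$E^2\le2R_0^2\exp\big(-k/(9\bar\kappa^2)\big)+4\epsilon'D/\mu.$$

Finally, $(A_V-A)y^*=\ell Qy^*-PAQy^*-Qz^*$ has norm at most $3\ell E$. Applying (5.1) to $A_V$ gives $\|y-y^*\|\le3(\epsilon'+3\ell E)/\mu$. Therefore
$$\|b+Ay+u\|\le\epsilon'+3\ell E+2\ell\|y-y^*\|\le7\bar\kappa(\epsilon'+3\ell E).$$
Combining this with the bound on $E$ proves the claim. $\square$

### 5.2. Convergence and complexities

We return to the constants of Lemma 5.1 and set $\rho_0\triangleq\mu^2/(10L_J+36KML)$. For $t\in(0,1]$ and $x\in tX$, let $\mathrm{res}_t(x)\triangleq\mathrm{dist}(0,F(x)+\mathcal N_{tX}(x))$.

**Lemma 5.4 (Correction).** Suppose Assumption B holds, $\rho\le\rho_0$ and $\mathrm{res}_t(x)\le2\rho$. Let $\|b-F(x)\|\le\rho/100$ and $\|\hat A-A(x)\|\le\mu/100$. If $(y,u)$ is a $(\rho/100)$-solution for $(b,\hat A)$ on $Z=tX-x$, then $\mathrm{res}_t(x+y)\le\rho$.

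*Proof.* Choose $v\in\mathcal N_{tX}(x)$ such that $r=F(x)+v$ has norm at most $2\rho$. Let $e=F(x)+A(x)y+u$. Then $\|e\|\le\rho/50+\mu\|y\|/100$, and (5.1) gives $\mu\|y\|\le\|e\|+2\rho$. Hence $\|y\|\le3\rho/\mu$ and $\|e\|\le\rho/20$.

Let $a_i=F_i(x)^\top y_i$. Since $v_i^\top y_i\le0\le u_i^\top y_i$,
$$r_i^\top y_i\le a_i\le(e-\mathbf JF(x)y)_i^\top y_i.$$
Thus $\sum_i|a_i|\le(\|r\|+\|e\|+L\|y\|)\|y\|\le18L\rho^2/\mu^2$. The modification of the Jacobian therefore has only a second-order effect:
$$\|F(x+y)+u\|\le\|e\|+\tfrac12L_J\|y\|^2+KM\sum_i|a_i|\le\tfrac\rho{20}+\tfrac\rho2.\qquad\square$$

A *$\rho$-correction* at $x$ estimates $b\approx F(x)$, runs Algorithm 2 with parameters $(\mu/2,\ell)$ and tolerance $\rho/100$, and moves to $x+y$. Each product $A(x)q$ is replaced by
$$\frac{\hat F(x+hq)-\hat F(x)}h+K\,\mathrm{diag}\big(\hat F_i(x)\hat F_i(x)^\top\big)q,\tag{5.2}$$
where $\hat F$ denotes a sample average. The value of $h$ and the sample sizes are fixed in the proof below.

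> **Algorithm 3 (two-stage subspace Newton scheme).** Set $T_0=\lceil2LD/\rho_0\rceil$. Initialize $x=\Pi_{X/T_0}[-\hat F(0)/L]$.
>
> **Stage I.** For $k=1,\dots,T_0$, make a $\rho_0$-correction on $(k/T_0)X$. If $k<T_0$, then multiply $x$ by $(k+1)/k$.
>
> **Stage II.** Let $\rho_j=2^{-j}\rho_0$, and let $T_1\ge0$ be the first index with $\rho_{T_1}\le\alpha\epsilon$. For $j=1,\dots,T_1$, make a $\rho_j$-correction on $X$.
>
> **Return** $x$.

**Theorem 5.5 (Complexity under HQG).** Suppose Assumption B holds and $\epsilon\in(0,1)$. With probability at least $9/10$, Algorithm 3 returns $x$ with $\|x-x^*\|\le\epsilon$. Its costs are as follows.

(i) It queries $\Lambda^{\mathcal O(1)}\log(2/\epsilon)$ points.

(ii) It uses $\mathcal O\big(\sigma^2/(\alpha^2\epsilon^2)\big)+\Lambda^{\mathcal O(1)}\log^2(2/\epsilon)$ samples.

(iii) Apart from averaging samples, it uses $\Lambda^{\mathcal O(1)}\log^2(2/\epsilon)$ projections and vector operations.

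All implied constants are absolute.

*Proof.* We first implement one correction. Any $\hat A$ as in Lemma 5.4 belongs to $\mathcal P(\mu/2,\ell)$. By (5.1), the exact solution for $(b,\hat A)$ has norm at most $5\rho/\mu$. Lemma 5.3 therefore needs at most $m=\Lambda^{\mathcal O(1)}$ products, regardless of $\rho$. We fix all iteration counts in advance.

If the averages in (5.2) have error at most $\delta\le1$, then (5.2) has error at most
$$L_Jh/2+2\delta/h+K(2M+1)\delta.$$
Choose $h=\min\{\eta,\mu/(200\sqrt mL_J)\}$, and then $\delta=\Lambda^{-\mathcal O(1)}$, so that this error is at most $\mu/(100\sqrt m)$.

The queried vectors $q^j$ are orthonormal. The answers $\hat a^j$ are thus exact products with the single matrix
$$\hat A=A(x)+\sum_j\big(\hat a^j-A(x)q^j\big)(q^j)^\top,$$
which satisfies $\|\hat A-A(x)\|\le\mu/100$. The run coincides with a run on $\hat A$, so Lemmas 5.3 and 5.4 apply.

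Suppose now that all estimates are accurate, with $\|\hat F(0)-F(0)\|\le\rho_0$. At the initial point, $-\hat F(0)-Lx$ is a normal vector. The initial residual is therefore at most $2LD/T_0+\rho_0\le2\rho_0$.

Each Stage I correction brings the residual down to at most $\rho_0$. Each rescaling preserves the normal cone and moves $x$ by at most $D/T_0$, so the residual stays below $2\rho_0$. Stage II then reaches residual at most $\alpha\epsilon$, and (2.1) gives $\|x-x^*\|\le\epsilon$.

The total number of estimates is $S=\mathcal O((T_0+T_1)m)$, which proves (i). Except for the vectors $b$ in Stage II, each estimate needs accuracy $\Lambda^{-\mathcal O(1)}$. By Chebyshev's inequality, $\Lambda^{\mathcal O(1)}S$ samples per estimate make each failure probability at most $1/(20S)$.

For the $j$th vector $b$ in Stage II, allow failure probability $2^{j-T_1}/40$. Since $\rho_j>2^{T_1-j-1}\alpha\epsilon$, this takes $1+\mathcal O(2^{j-T_1}\sigma^2/(\alpha\epsilon)^2)$ samples. The failure probabilities sum to at most $1/10$, and the sample sizes sum to the bound in (ii).

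Part (iii) follows from Lemma 5.2, because $A_V$ is stored through $\mathcal O(m)$ vectors. $\square$

**Remark 5.6.** The leading term in (ii) is optimal up to an absolute constant. For a single player with samples $\alpha(x-x^*)+\sigma\xi$, where $\xi$ is a standard Gaussian, the task is to estimate a Gaussian mean. $\square$

## 6. Examples

Two small games show that the positive results reach beyond the Minty condition, even after reweighting the players. A weighted Minty solution is a point $x^*$ with $\sum_iw_iF_i(x)^\top(x_i-x_i^*)\ge0$ on $X$, for some weights $w_i>0$. Any such point is a QNE. In both examples $X_i=[-1,1]$ and $x^*=0$, and we write $g_i(x)=x_iF_i(x)$.

### 6.1. A game with a changing leader

Let $f_1=\frac12(x_1-3(x_2)_+)^2$ and $f_2=\frac12(x_2+3(-x_1)_+)^2$. If $x_2>0$, then $g_2>0$. If $x_2\le0$, then $g_1=x_1^2$, and $g_2=x_2^2$ when $x_1=0$. So some $g_i$ is positive at each $x\ne0$. By homogeneity, PQG holds and Theorem 3.2 applies.

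However, $g(1,1)=(-2,1)$ and $g(-1,-1)=(1,-2)$. No weighted Minty solution exists, and neither player satisfies a one-sided Minty condition at $x^*$.

### 6.2. A nonconvex ring game

Let $N=3$ and $f_i=-\exp(-\frac12(x_i+3x_{i+1})^2)$, with indices modulo $3$. Each objective is nonconvex in $x_i$.

For every $d\neq0$, some $d_i(d_i+3d_{i+1})$ is positive, since otherwise the signs would alternate around an odd ring. The linear map $(x_i+3x_{i+1})_i$ thus has the uniform P-property. Each $F_i$ is a positive multiple of its $i$th component, with a multiplier bounded away from zero on $X^1$. Hence HQG holds and Theorem 5.5 applies.

At $t(1,-1,0)$ we have $g=t^2(-2,1,0)+o(t^2)$. Summing over the three cyclic shifts of this point rules out any weighted Minty solution.

## 7. Concluding remarks

The tractability of player-wise growth depends on the number of players. With two players, gradient response converges linearly, even with nonconvex objectives and no Minty solution. With three, every local-oracle algorithm needs exponentially many queries, even for smooth convex games with a global error bound. Requiring growth in every restricted game, together with a Lipschitz Jacobian, gives polynomial and dimension-free complexity for all $N$.

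We have not optimized the exponents in Theorems 4.1 and 5.5, and they are large. Algorithm 3 also needs memory and coordination among the players. We do not know whether a single-step scheme can achieve complexity polynomial in $N$ under HQG.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 5.2

We apply gradient descent to the D-gap function [16, 23]. Let $G(x)=b+Ax$. For $c\in\{\ell,2\ell\}$, define
$$\theta_c(x)=\max_{y\in Z}\big\{G(x)^\top(x-y)-\tfrac c2\|x-y\|^2\big\}.$$
The maximizer is $y_c=\Pi_Z[x-G(x)/c]$. The vector $u_c=c(x-y_c)-G(x)$ lies in $\mathcal N_Z(y_c)$, and $\nabla\theta_c(x)=A^\top(x-y_c)-u_c$.

Set $\psi=\theta_\ell-\theta_{2\ell}$. Its gradient is $\mathcal O(\ell)$-Lipschitz. Inserting each maximizer into the other problem gives
$$\tfrac\ell2\|x-y_{2\ell}\|^2\le\psi(x)\le\tfrac\ell2\|x-y_\ell\|^2.$$
Moreover, $\nabla\psi=A^\top a+q$, where $a=y_{2\ell}-y_\ell$ and $q=u_{2\ell}-u_\ell$. These vectors satisfy $a_i^\top q_i\ge0$ for each $i$.

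We claim that $\|A^\top a+q\|\ge\mu\|a\|$ for any such pair. By continuity, we may assume that every $a_i\ne0$. Let $S$ be block diagonal with
$$S_i=\big((a_i^\top q_i)I+a_iq_i^\top-q_ia_i^\top\big)/\|a_i\|^2.$$
Then $S^\top a=q$ and $d_i^\top S_id_i\ge0$ for all $d$. Hence $\langle(A+S)d,d\rangle_+\ge\mu\|d\|^2$. All singular values of $A+S$, and so of its transpose, are at least $\mu$. This proves the claim.

Since $q=\ell(x-y_\ell)-2\ell a$, we obtain
$$\ell\|x-y_\ell\|\le\|\nabla\psi\|+3\ell\|a\|\le4\bar\kappa\|\nabla\psi\|.$$
Thus $\psi\le8\bar\kappa^2\|\nabla\psi\|^2/\ell$. A gradient step with a suitable stepsize of order $1/\ell$ therefore multiplies $\psi$ by at most $1-\Omega(\bar\kappa^{-2})$. The result follows from $\psi(0)\le\ell D^2/2$ and
$$\|G(y_{2\ell})+u_{2\ell}\|\le3\ell\|x-y_{2\ell}\|\le3\sqrt{2\ell\psi(x)}.\qquad\square$$
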